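# A SHORT PROOF OF STRONG NP-HARDNESS OF 1-MEAN AND 1-MEDOID 2-CLUSTERING WITH ARBITRARY CLUSTER SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite set of Euclidean points is to be split into two clusters, one served by its centroid and the other by an input point, at the least total squared distance. Pyatkin showed that this problem is strongly NP-hard when the cluster sizes are not prescribed, and gave a 2-approximation algorithm. We give a short proof of the hardness theorem by a reduction from Independent Set, whose analysis takes one identity and two estimates. We also obtain the approximation guarantee by averaging.

**Keywords:** 2-clustering, mean, medoid, independent set, incidence matrix, strong NP-hardness.

**MSC:** 68Q17, 68W25, 90C27.

## 1. INTRODUCTION

This paper deals with the 1-mean and 1-medoid 2-clustering problem with arbitrary cluster sizes. Its purpose is to simplify the proof of Pyatkin's theorem [1, Theorem 7], first published in [2], that the decision version of the problem is strongly NP-complete.

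In sum-of-squares clustering, each point pays its squared distance to the center of its cluster. A center may be free (a *mean*), restricted to the input points (a *medoid*), or specified in advance (*given*). For two clusters of arbitrary sizes, NP-hardness is known when one center is a mean and the other is a mean [3], is given [4], or is a medoid [1, 2]. With prescribed sizes, the last case was shown to be hard in [5], and an approximation scheme appears in [6].

The only earlier proof of Pyatkin's theorem known to us is that of [1, 2], which follows a reduction in [7]. It encodes a bounded-degree exact cover problem by triples of coordinates, classifies the triples into four types, and evaluates the objective separately in three cases. We work with inner products instead. The objective then splits into a constant, a saving due to the mean, and a saving due to the medoid. Each saving is estimated once, for all feasible solutions together. Table 1 compares the two arguments.

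Table 1: Ingredients of the two hardness proofs

| | Proof in [1] | Present proof |
|---|---|---|
| Starting problem | Exact cover by 3-sets, degree at most 3 | Independent Set, any graph |
| Cost of the first cluster | Count over four types of coordinate triples | One squared norm |
| Origin in the first cluster | Separate case with two subcases | Covered by the same estimate |
| Exchange lemma for the medoid | Needed | Not needed |

Several ideas in the construction are borrowed. From [1] we keep the general shape of the instance: the origin, together with long vectors of equal norm whose last coordinate is 1. Signed incidence vectors, and the resulting expression for the cost of a cluster through its inner edges, were used for $k$-means by Aman, Karthik C. S., and Punna [8], who credit still earlier embeddings. Yang et al. [9, Theorem 1] used heavy negative weights to force a subgraph of maximum average degree to be a clique, and our inner products play the role of those weights. None of these results is invoked in the proofs. The only outside fact we need is that Independent Set is NP-complete.

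Section 2 states the problem and the identity. Section 3 proves the hardness theorem. Section 4 treats the second result of [1], the 2-approximation, and Section 5 concludes.

## 2. PRELIMINARIES

We use the formulation of [1], in which each cluster has at least two points. All input numbers are rational.

**Problem 1.** *The input is a set $\mathcal Y=\{y_1,\dots,y_N\}\subset\mathbb R^d$. Minimize*

$$f(\mathcal C,x)=\frac1{2|\mathcal C|}\sum_{y\in\mathcal C}\sum_{z\in\mathcal C}\|y-z\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C}\|y-x\|^2$$

*over all $x\in\mathcal Y$ and all $\mathcal C\subset\mathcal Y$ with $2\le|\mathcal C|\le N-2$.*

For any point $p$, expanding $\|(y-p)-(z-p)\|^2$ and summing gives the standard identity

$$\frac1{2|\mathcal C|}\sum_{y\in\mathcal C}\sum_{z\in\mathcal C}\|y-z\|^2=\sum_{y\in\mathcal C}\|y-p\|^2-\frac1{|\mathcal C|}\Big\|\sum_{y\in\mathcal C}(y-p)\Big\|^2. \tag{1}$$

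When $p$ is the centroid of $\mathcal C$, the last term vanishes, so the first term of $f$ is indeed the cost of serving $\mathcal C$ by its mean. Taking $p=0$ and expanding $\|y-x\|^2$, we get

$$f(\mathcal C,x)=\sum_{y\in\mathcal Y}\|y\|^2-g-h, \tag{2}$$

where

$$g=\frac1{|\mathcal C|}\Big\|\sum_{y\in\mathcal C}y\Big\|^2,\qquad h=\sum_{y\in\mathcal Y\setminus\mathcal C}\big(2\langle x,y\rangle-\|x\|^2\big).$$

Thus $g$ and $h$ are the amounts saved by the mean and by the medoid, compared with serving every point from the origin.

## 3. COMPLEXITY RESULT

The decision version of Problem 1 is the following.

**Problem 2.** *The input is a set $\mathcal Y$ of $N$ points in $\mathbb R^d$ and a number $K>0$. Decide whether $f(\mathcal C,x)\le K$ for some $x\in\mathcal Y$ and some $\mathcal C\subset\mathcal Y$ with $2\le|\mathcal C|\le N-2$.*

We reduce from a classical NP-complete problem [10].

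**Problem 3 (Independent Set).** *The input is a simple graph $G=(V,E)$ on $n$ vertices and an integer $k$. Decide whether $G$ has $k$ pairwise non-adjacent vertices.*

We assume $2\le k\le n-2$, as the other values of $k$ are settled by enumeration in polynomial time. In particular, $n\ge4$.

**Theorem 4 ([1, Theorem 7]).** *Problem 2 is strongly NP-complete.*

*Proof.* The problem is in NP because $f(\mathcal C,x)$ can be computed exactly in polynomial time.

*Construction.* Take a signed incidence matrix of $G$. Its rows are indexed by the vertices, and the column of an edge has $1$ at one end, $-1$ at the other, and zeros elsewhere. Append columns whose only non-zero entry is a $1$ until every row has exactly $n$ non-zero entries. Multiply the matrix by $n$, and then append a column of ones. The rows $y_v$, $v\in V$, of the resulting matrix satisfy

$$\langle y_u,y_v\rangle=\begin{cases}1+n^3&\text{if }u=v,\\ 1-n^2&\text{if }uv\in E,\\ 1&\text{otherwise,}\end{cases} \tag{3}$$

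so they are distinct and non-zero. Put

$$\mathcal Y=\{0\}\cup\{y_v\mid v\in V\},\qquad K=n(1+n^3)-n^3-k>0.$$

Here $N=n+1$, $d\le n^2+1$, and all numbers are integers of absolute value at most $n^4$. It therefore suffices to show that the two instances have the same answer. By (2),

$$f(\mathcal C,x)\le K\iff g+h\ge n^3+k. \tag{4}$$

*Two estimates.* Let $(\mathcal C,x)$ be any feasible pair. Suppose that $S=\{v\mid y_v\in\mathcal C\}$ has $s$ vertices and spans $e$ edges. Summing (3) over $u,v\in S$ gives $\|\sum_{y\in\mathcal C}y\|^2=s^2+n^3s-2n^2e$. Since $1\le s\le|\mathcal C|$,

$$g\le n^3+s-\frac{2n^2e}{s},\quad\text{with equality if }0\notin\mathcal C. \tag{5}$$

If $x=0$, then $h=0$. Otherwise, by (3), the term of $h$ with $y=x$, if present, equals $1+n^3$, and every other term is at most $1-n^3<-2$. There are at least two terms. Hence, for every $x$,

$$h\le2,\quad\text{and}\quad h\le0\ \text{ if }|\mathcal Y\setminus\mathcal C|\ge3. \tag{6}$$

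*Equivalence.* If $S$ is an independent set of size $k$, take $\mathcal C=\{y_v\mid v\in S\}$ and $x=0$. This pair is feasible and has $g=n^3+k$ and $h=0$, so $f(\mathcal C,x)\le K$ by (4).

Conversely, let a feasible pair satisfy $f(\mathcal C,x)\le K$. By (4), (5) and $s\le n$,

$$k\le s-2ne+h.$$

If $e\ge1$, the right-hand side is at most $n-2n+2<0$, which is impossible. So $S$ is independent and $k\le s+h$. If $s<k$, then $|\mathcal Y\setminus\mathcal C|\ge n-s\ge3$, and (6) gives $k\le s$, a contradiction. Thus $S$ is an independent set with at least $k$ vertices. □

**Remark 5.** *The theorem also holds for points with coordinates in $\{-1,0,1\}$. Instead of multiplying the matrix by $n$, take $n^2$ copies of each column. This leaves (3) unchanged.*

## 4. 2-APPROXIMATION ALGORITHM

As in [1], the approximation result concerns the version that allows one-point clusters.

**Problem 6.** *The input is a set $\mathcal Y=\{y_1,\dots,y_N\}\subset\mathbb R^d$ with $N\ge2$. Minimize $f(\mathcal C,x)$ over all $x\in\mathcal Y$ and all non-empty $\mathcal C\subset\mathcal Y$.*

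The algorithm of [1] evaluates $f$ on the partition defined by each pair of input points. In the version below, only the best pair of medoids is kept.

**Algorithm A′**

**Step 1:** Compute $a_{ij}=\|y_i-y_j\|^2$ for all $i,j$.

**Step 2:** Find a pair $i<j$ minimizing $\mu_{ij}=\sum_{l=1}^N\min\{a_{il},a_{jl}\}$.

**Step 3:** Return $\mathcal C=\{y_l\mid a_{il}\le a_{jl}\}$ and $x=y_j$.

**Theorem 7 (cf. [1, Theorem 9]).** *Algorithm A′ runs in $\mathcal O(dN^2+N^3)$ time and returns a solution of Problem 6 whose cost is at most twice the optimum.*

*Proof.* The three steps take $\mathcal O(dN^2)$, $\mathcal O(N^3)$ and $\mathcal O(N)$ operations. The returned cluster contains $y_i$ but not $y_j$, and (1) with $p=y_i$ gives $f(\mathcal C,x)\le\mu_{ij}$.

Let $(\mathcal C^*,x^*)$ be optimal. By the definition of $f$, the average of $\sum_{y\in\mathcal C^*}\|y-z\|^2$ over $z\in\mathcal C^*$ is twice the first term of $f(\mathcal C^*,x^*)$. Choose $z\in\mathcal C^*$ for which this sum is at most the average. Some pair examined in Step 2 contains both $z$ and $x^*$, whether or not they coincide. Therefore

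$$\mu_{ij}\le\sum_{y\in\mathcal C^*}\|y-z\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C^*}\|y-x^*\|^2\le2f(\mathcal C^*,x^*).\qquad\square$$

The output of A′ is among the candidates compared by the algorithm of [1], so the factor 2 follows for that algorithm too. The averaging step is well known: it is the one-point case of the sampling argument of Inaba, Katoh, and Imai [11]. Here it replaces both auxiliary results used in [1], namely Proposition 2 and Lemma 4 of that paper.

## 5. CONCLUSIONS

Strong NP-completeness of 1-mean and 1-medoid 2-clustering with arbitrary cluster sizes follows directly from Independent Set. In the constructed instance, each vertex placed in the first cluster saves one unit, while a single edge inside that cluster costs more than all the vertices and the medoid can save. The identity behind this argument, combined with averaging, also gives the 2-approximation.
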